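\documentclass[preprint]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tW}{\widetilde W}

\begin{document}

\begin{frontmatter}

\title{The Worst-Case Size of the Least Squares Permutation Test for Trend under Heavy-Tailed, Finitely Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how far the moment assumption can be weakened in the one-sided studentized least squares permutation test for trend of Romano and Tirlea. The noise is stationary and $m$-dependent for some $m$, has a finite $p$th moment, and has variance, possibly infinite, above the floor that the test places on its variance estimate. No regularity of the tails is assumed. We compute the supremum, over such processes, of the upper limit of the null rejection probability. At nominal level $0.05$, with the bandwidth used by those authors, it equals $0.05$ for $p\ge2$, a constant between $0.06$ and $0.09$ for $1\le p<2$, exactly $1/4$ for $2/3\le p<1$, and $1$ for $p<2/3$. The second constant is given by a variational formula. It exceeds $0.04$ however small the nominal level $\alpha$ is, whereas in the same range the Gaussian critical value gives asymptotic size at most $1.346\alpha$.
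\end{abstract}

\end{frontmatter}

\section{Introduction}

A routine way to decide whether a time series drifts upward is to regress it on time and test the slope. The null hypothesis of interest is
$$
H_0:\ \{X_t\}\text{ is strictly stationary},
$$
under which the observations need not be exchangeable. Romano and Tirlea \cite{rt} show that a permutation test can nevertheless be used, provided the slope is divided by an estimate of its long-run standard deviation. Their test is exact for all i.i.d.\ sequences, however heavy the tails. Under dependence, their proof of asymptotic validity requires $2+\delta$ moments. Their simulations of the companion regression test show marked over-rejection for $m$-dependent data, which they attribute to heavy tails. It is natural to ask what remains of the guarantee when there are fewer moments.

Several related problems have been studied. Studentized permutation tests are developed in \cite{dr} for correlations, in \cite{rt1} for autocorrelations, and in \cite{rt2} for rank statistics of trend. The finite-sample size of autocorrelation-robust trend tests under persistent errors is treated in \cite{pp}. For i.i.d.\ data with infinite variance, \cite{lmrs} finds the limits of self-normalized sums, and \cite{abh} shows that permuted cumulative sums have random limits. For dependent data with regularly varying tails, \cite{dh} describes partial sums through clusters of extremes, and \cite{mp} and \cite{mmw} study self-normalized sums.

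These results do not give the size of a studentized permutation test when dependence and infinite variance occur together. The goal of this paper is to compute it for the trend test of \cite{rt}. We consider all stationary, finitely dependent sequences with $\ee|X_1|^p<\infty$ whose variance exceeds the numerical floor used by the test. For the one-sided test at level $0.05$ with bandwidth $\lfloor n^{1/3}\rfloor+1$, as in \cite{rt}, the answer has four phases.
\begin{center}
\begin{tabular}{ccccc}
\hline\hline
Moments & $p<2/3$ & $2/3\le p<1$ & $1\le p<2$ & $p\ge2$\\
\hline
Worst-case size & $1$ & $1/4$ & a constant in $(0.06,\,0.09)$ & $0.05$\\
\hline\hline
\end{tabular}
\end{center}
Here size refers to the upper limit of the rejection probability for a fixed process, and our examples achieve their rejection probabilities along subsequences of sample sizes. The last column is essentially the result of \cite{rt}. To our knowledge the other three are new.

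The thresholds have a simple explanation. Suppose that the data contain two adjacent values $-y$ and $y$, with $y$ large. In their original order these nearly cancel, but a random permutation separates them. If $y\gg n^{1/2}$, they dominate the permutation distribution, which becomes that of a short sum of uniform variables. Thus the degeneracy found in Example 4.1 of \cite{rt} for explosive trends also occurs under the null hypothesis. If $y\gg n$, the pair can make the variance estimate negative, through its products with observations at the edge of the lag window. If $y\gg n^{3/2}$, it dominates the slope. Since a $p$th moment allows observations of size almost $n^{1/p}$, these effects appear below $p=2$, $p=1$ and $p=2/3$, respectively. Most of the work lies in proving that no finitely dependent sequence does worse than such examples.

Section \ref{sec.prelim} defines the test and collects facts about sums of uniform variables. Section \ref{sec.main} studies the permutation and sampling distributions, and then gives the main theorem and the extremal examples. Section \ref{sec.concl} concludes. All proofs are in the supplement that follows it.

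\section{Preliminaries}\label{sec.prelim}

Write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\bar\Phi$ for the standard Gaussian upper tail. Fix $\alpha\in(0,1/2)$, $\epsilon>0$, and integers $b=b_n\to\infty$ with $b_n=o(\sqrt n)$. Let $c_t=\sqrt{12}\,(t-\frac{n+1}{2})/n$. For $x,y\in\rr^n$, put
$$
A(x)=\sum_{t=1}^n c_tx_t,\qquad
\langle x,y\rangle=\sum_{\substack{s,t\in[n]\\|s-t|\le b}}(x_s-\bar x)(y_t-\bar y),\qquad V(x)=\langle x,x\rangle,
$$
and
$$
T_n(x)=\frac{A(x)}{\sqrt{V(x)\vee\epsilon n}}.
$$
Up to a deterministic factor tending to $1$, this is the statistic of Theorem 4.3 of \cite{rt}, with the variance estimate $V/n$ truncated below at $\epsilon$ as in Section 5.2 there. Let $\hat q_n(x)$ be the $1-\alpha$ quantile of $T_n$ over all permutations of $x$. The permutation test $\phi_n$ rejects if $T_n>\hat q_n$, accepts if $T_n<\hat q_n$, and randomizes at equality so as to be exact for i.i.d.\ data.

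For $p>0$, let $\cP_p$ be the class of strictly stationary real sequences $X$ that are $m$-dependent for some finite $m$ and satisfy $\ee|X_1|^p<\infty$ and $\operatorname{Var}(X_1)\in(\epsilon,\infty]$. The last condition excludes failures caused merely by setting the floor above the scale of the data. The worst-case size is
$$
s_p(\alpha)=\sup_{X\in\cP_p}\ \limsup_{n\to\infty}\ \ee\,\phi_n(X_1,\dots,X_n).
$$

Let $U_1,U_2,\dots$ be i.i.d.\ uniform on $[-\sqrt3,\sqrt3]$, independent of all other variables. For a unit vector $a$ of any finite length, let $q_\alpha(a)$ be the $1-\alpha$ quantile of $S_a=\sum_ja_jU_j$, and let
$$
q_*(\alpha)=\inf_a q_\alpha(a).
$$
The law of $S_a$ is symmetric and log-concave with unit variance, so its density is at most $1$. Hence $q_*(\alpha)>0$. Also $q_\alpha(a)\le(2\alpha)^{-1/2}$ by Chebyshev's inequality. Since $\ee S_a^4\le3$, weak limits of these laws are log-concave with unit variance, and so have unique quantiles. Passing to subsequences gives the following property.
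\begin{itemize}
\item[(Q)] If $Z_n-S_{a_n}\overset p\to0$, then the $1-\alpha$ quantile of $Z_n$ is $q_\alpha(a_n)+o(1)$.
\end{itemize}

For a finite measure $\nu$ on $\rr\setminus\{0\}$, let $x=(x_j)$ list the points of a Poisson process with intensity $\nu$. For $t>0$, define
$$
\Psi_\nu(t)=\pp\Big(\sum_jx_jU_j>t\|x\|\Big),\qquad \Psi(t)=\sup_\nu\Psi_\nu(t).
$$
These functions are nonincreasing and $1$-Lipschitz.

We use two inequalities from the literature. He, Tkocz and Wyczesany \cite{htw} prove that, for every unit vector $a$ and $t>0$,
\begin{equation}\label{eq.htw}
\pp(S_a>t)\le1.346\,\bar\Phi(t);
\end{equation}
their sharp constant is $1.3451\ldots$. Alon and Yuster \cite{ay} prove that, for i.i.d.\ real $\zeta,\zeta'$, every $w>0$ and every integer $j\ge1$,
\begin{equation}\label{eq.ay}
\pp(|\zeta-\zeta'|\le jw)\le(2j-1)\,\pp(|\zeta-\zeta'|\le w).
\end{equation}
Taking $\nu$ to be a large multiple of a point mass, and using (\ref{eq.htw}), we obtain
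\begin{equation}\label{eq.psi}
\bar\Phi(t)\le\Psi(t)\le1.346\,\bar\Phi(t).
\end{equation}

\begin{lem}\label{lem.q}
If $\alpha\le0.05$, then $3/2<q_*(\alpha)\le\sqrt{3-12\alpha}$.
\end{lem}

\section{Testing for trend under heavy tails}\label{sec.main}

\subsection{The permutation distribution}

We begin with a description of the critical value that involves no assumption on how the data were generated. Its proof uses the coupling of H\'ajek \cite{hajek}.

\begin{lem}\label{lem.perm}
Uniformly over $x\in\rr^n$ with $\|x-\bar x\|^2\ge\epsilon n$, as $n\to\infty$,
$$
\hat q_n(x)-q_\alpha\big((x-\bar x)/\|x-\bar x\|\big)\to0.
$$
\end{lem}

For $X\in\cP_p$, the condition of the lemma holds with probability tending to $1$, by the ergodic theorem applied to the data clipped at a large constant. Thus, for every $\rho>0$,
\begin{equation}\label{eq.crit}
\pp\big(q_*(\alpha)-\rho\le\hat q_n<\alpha^{-1/2}\big)\to1.
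\end{equation}

\subsection{The sampling distribution}

In the original time order, the sum of squared observations can be far larger than the scale relevant to $T_n$, because neighboring extremes may cancel. The next lemma moves this cancellation into a telescoping term. Splitting off such a term is an idea of Gordin \cite{gordin}, although our construction is pathwise and does not produce a martingale.

\begin{lem}\label{lem.decl}
Let $X$ be stationary and finitely dependent, with $\ee|X_1|^p<\infty$ for some $p\ge1/2$. Then
$$
X_t=W_t+G_t-G_{t-1},
$$
where $(W_t,G_t)$ is stationary and finitely dependent, has finite $p$th moments, and satisfies, for every fixed $d\ge1$,
\begin{equation}\label{eq.decl}
\sum_{t=1}^n|W_tW_{t+d}|=O_p\Big(n+\frac1n\Big(\sum_{t=1}^n|W_t|\Big)^2\Big).
\end{equation}
\end{lem}

The statistic $T_n$ need not converge in distribution, but the decomposition yields the following bounds.

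\begin{thm}\label{thm.tail}
Let $X\in\cP_p$ and $t>0$. Then the following hold.

\noindent(i) If $p\ge1$, then $\limsup_n\pp(T_n\ge t)\le\Psi(t)$.

\noindent(ii) If $p\ge2/3$, then $\limsup_n\pp(T_n\ge t)\le1/2$.

\noindent(iii) If $2/3\le p<1$, $n^{1-p}=O(b_n)$ and $t>3/2$, then $\limsup_n\pp(T_n\ge t)\le1/4$.
\end{thm}

For part (iii), we show that the error in the variance estimate is approximately a difference of two conditionally i.i.d.\ variables, and then apply (\ref{eq.ay}).

\subsection{The worst-case size}

Combining these bounds with the two examples below gives the main result.

\begin{thm}\label{thm.main}
Let $0<\alpha<1/2$, $b_n\to\infty$ and $b_n=o(\sqrt n)$. Then the following hold.

\noindent(i) If $p\ge2$, then $s_p(\alpha)=\alpha$.

\noindent(ii) If $1\le p<2$, then $s_p(\alpha)=\Psi(q_*(\alpha))$. For $\alpha\le0.05$, this number satisfies
$$
0.041<\bar\Phi(\sqrt3)<\bar\Phi\big(\sqrt{3-12\alpha}\big)\le s_p(\alpha)<0.09.
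$$

\noindent(iii) If $2/3\le p<1$, then $1/4\le s_p(\alpha)\le1/2$. If also $\alpha\le0.05$ and $n^{1-p}=O(b_n)$, then $s_p(\alpha)=1/4$.

\noindent(iv) If $0<p<2/3$, then $s_p(\alpha)=1$.
\end{thm}

The choice $b_n=\lfloor n^{1/3}\rfloor+1$ satisfies the condition in (iii) for every $p\ge2/3$. Since $\bar\Phi(\sqrt{2.4})>0.06$, the table in the introduction follows.

\begin{rem}\label{rem.normal}
For $1\le p<2$, permuting can be much worse than using the Gaussian approximation. By Theorem \ref{thm.tail}(i) and (\ref{eq.psi}), the test that rejects when $T_n$ exceeds the Gaussian quantile $z_{1-\alpha}$ has asymptotic size at most $1.346\alpha$ on $\cP_1$. At $\alpha=0.01$ this is below $0.014$, while $s_p(0.01)>0.044$. Rejecting only when both tests reject retains the bound $1.346\alpha$ and has level at most $\alpha$ in finite i.i.d.\ samples.
\end{rem}

In both examples, $n_1<n_2<\cdots$ is a sufficiently rapidly increasing sequence, and all the variables denoted by $\xi$ and $\eta$ are independent.

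\begin{example}[Finite mean]\label{ex.one}
Let $\nu$ be a nonzero finite measure on $\rr\setminus\{0\}$ with bounded support, and let $a=(a_0,\dots,a_m)$ be a unit vector with $\sum_ja_j=0$. With probability $\nu(\rr)/n_k$, let $\xi_{k,t}$ be $\sqrt{n_k}\log n_k$ times a draw from $\nu/\nu(\rr)$. With probability $k/n_k$, let $\eta_{k,t}=\sqrt{n_k}(\log n_k)^{1+J_{k,t}}$, where $J_{k,t}$ is uniform on $[k^3]$. Otherwise let these variables be zero. Put
$$
X_t=\sum_{k\ge1}\Big(\xi_{k,t}+\sum_{j=0}^ma_j\eta_{k,t-j}\Big).
$$
Then $X\in\cP_p$ for every $p<2$, and
\begin{equation}\label{eq.ex1}
\liminf_k\ee\phi_{n_k}\ge\Psi_\nu(q_\alpha(a)).
\end{equation}
The $\xi$'s determine the statistic, while the $\eta$'s determine its critical value.
\end{example}

\begin{example}[Infinite mean]\label{ex.two}
Let $p<1$, $1<\kappa<1/p$, $\lambda>0$ and $\sigma\ge0$. Let $\xi_t$ be standard Gaussian, and let $\eta_{k,t}$ equal $n_k^\kappa$ with probability $\lambda/n_k$ and zero otherwise. Put
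$$
X_t=\sigma\xi_t+\sum_{k\ge1}(\eta_{k,t-1}-\eta_{k,t}).
$$
This sequence is $1$-dependent and belongs to $\cP_p$. If $\kappa<3/2$ and $\sigma>0$, then
\begin{equation}\label{eq.ex2}
\liminf_k\ee\phi_{n_k}\ge\tfrac12(1-e^{-\lambda})\,\bar\Phi\big(\sigma^{-1}\sqrt{\epsilon/\alpha}\big).
\end{equation}
If $\kappa>3/2$ and $\sigma=0$, then
\begin{equation}\label{eq.ex3}
\liminf_k\ee\phi_{n_k}\ge1-e^{-\lambda}-4\lambda^2\sum_kn_k^{-1}.
\end{equation}
\end{example}

\section{Conclusions}\label{sec.concl}

Over finitely dependent noise and at conventional levels, the moment assumption behind the least squares permutation test for trend can be lowered to two moments and no further. With only a finite mean, the distortion at level $0.05$ is modest, but no nominal level brings the worst-case size below $0.04$. With an infinite mean the distortion is severe. These failures require both heavy tails and dependence, since they come from clusters of extremes that cancel in time order and are broken up by permutation.

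The results are specific to the flat lag window and variance floor of \cite{rt}. We have not found a closed form for $\Psi(q_*(\alpha))$, and we do not know whether the value $1/4$ persists for bandwidths of smaller order than $n^{1-p}$.

\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\section*{Supplement: Proofs}

\section{Proofs of Lemmas \ref{lem.q} and \ref{lem.perm}}

\begin{proof}[Proof of Lemma \ref{lem.q}]
Let $r=\sqrt{1-4\alpha}$, and choose $a_1,a_2>0$ with $a_1^2+a_2^2=1$ and $a_1+a_2=1/r$. Since $(a_1-a_2)^2=2-r^{-2}\le r^2$, the event $\{S_a>\sqrt3r\}$ is a corner triangle of the square. Its probability is
$$
\frac{(a_1+a_2-r)^2}{8a_1a_2}=\frac{1-r^2}4=\alpha,
$$
which proves the upper bound.

For the lower bound we may take $\alpha=0.05$. Fix $a$, let $q=q_\alpha(a)$, and let $g$ be the density of $|S_a|$, which is nonincreasing and log-concave. Put $e(s)=g(q)\exp\{-10g(q)(s-q)\}$. Both $g$ and $e$ have mass $0.1$ on $[q,\infty)$, and $\log(g/e)$ is concave and vanishes at $q$. It follows that $g\le e$ on $[0,q]$, and that on $[q,\infty)$ the difference $g-e$ is first nonnegative and then nonpositive.

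Choose $c\in[g(q),e(0)]$ so that $\tilde g=\min(c,e)$ has mass $0.9$ on $[0,q]$. On that interval too, $g-\tilde g$ is first nonnegative and then nonpositive. Hence $\tilde g$ is a density with the same $0.9$ quantile as $g$ and a second moment at least as large.

After rescaling, $\tilde g$ equals $1$ on $[0,1-\theta]$ and then decays at exponential rate $1/\theta$, for some $\theta\in[0.1,1]$. Its $0.9$ quantile is $u(\theta)=1-\theta+\theta\log(10\theta)$, and its second moment is $\frac13+\theta^2+\frac23\theta^3$. By compactness it suffices to show that
$$
u(\theta)>w(\theta):=\big(\tfrac34+\tfrac94\theta^2+\tfrac32\theta^3\big)^{1/2}\qquad(0.1\le\theta\le1).
$$
Both functions are convex; $w$ is the Euclidean norm of a vector of nonnegative convex functions. It is therefore enough to compare $w$ with a tangent $1-\theta_0+\theta\log(10\theta_0)$ of $u$ at the endpoints of each of the following intervals.
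\begin{center}
\begin{tabular}{cccc}
\hline
Interval & $\theta_0$ & Tangent is at least & $w$ is at most\\
\hline
$[0.1,0.2]$ & $0.15$ & $0.890,\ 0.931$ & $0.880,\ 0.924$\\
$[0.2,0.4]$ & $0.25$ & $0.933,\ 1.116$ & $0.924,\ 1.099$\\
$[0.4,1]$ & $0.6$ & $1.116,\ 2.191$ & $1.099,\ 2.122$\\
\hline
\end{tabular}
\end{center}
The tangent is larger in every case.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.perm}]
Let $z=(x-\bar x)/\|x-\bar x\|$ and $v=\sum z_t^4\le1$, and let $\Pi$ be a uniform permutation. Summed over distinct indices, the monomials $z_i^2z_j^2$, $z_i^2z_jz_k$ and $z_iz_jz_kz_l$ give $1-v$, $2v-1$ and $3-6v$. Expanding the square gives
$$
\ee\Big(\sum_{0<|s-t|\le b}z_{\Pi(s)}z_{\Pi(t)}\Big)^2
=O\Big(\frac{nb}{n^2}+\frac{nb^2}{n^3}+\frac{n^2b^2}{n^4}\Big)\to0.
$$
Hence $(V(x_\Pi)\vee\epsilon n)/\|x-\bar x\|^2\overset p\to1$, uniformly in $x$.

Realize $\Pi^{-1}(t)$ as the rank of $U_t$ among $U_1,\dots,U_n$. The errors $e_t=c_{\Pi^{-1}(t)}-U_t$ are exchangeable, and $\ee e_1^2=O(1/n)$. Since $\sum z_t=0$,
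$$
\ee\Big(\sum_tz_te_t\Big)^2=\ee e_1^2-\ee e_1e_2=O(1/n).
$$
Thus $T_n(x_\Pi)-S_z\overset p\to0$ uniformly, and (Q) applies.
\end{proof}

\section{Proof of Lemma \ref{lem.decl}}

We define an operation on a stationary $m$-dependent sequence $Y$, with $m\ge1$, and apply it twice. Order the times by $|Y_t|$, breaking ties in favor of the earlier time. Call $u$ a \emph{peak} if it is greatest in $[u-2m,u+2m]$. The intervals $[u-m,u+m]$ around the peaks are disjoint. Call a time \emph{free} if it lies in none of them. Put
$$
Y_t^*=\begin{cases}\sum_{|j|\le m}Y_{t+j}&\text{if $t$ is a peak},\\ Y_t&\text{if $t$ is free},\\0&\text{otherwise}.\end{cases}
$$
Let $G_t=\sum_{s=u-m}^t(Y_s-Y_s^*)$ if $t$ lies in the interval around the peak $u$, and $G_t=0$ if $t$ is free. Then $Y_t=Y_t^*+G_t-G_{t-1}$. The pair $(Y_t^*,G_t)$ is a fixed function of $(Y_{t+j})_{|j|\le3m}$, bounded by a constant times $\sum_{|j|\le2m}|Y_{t+j}|$. It is therefore stationary and $7m$-dependent, and inherits the finite moments of $Y$.

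We claim that, for $d\ge1$,
\begin{align}
|Y_t^*Y_{t+d}^*|&\le(2m+1)^2\sum_{\substack{|u-t|,\,|v-t|\le d+3m\\v-u>m}}|Y_uY_v|,\label{eq.P1}\\
|Y_t|&\le2|Y_t^*|+4m\sum_{0<|j|\le2m}\min(|Y_t|,|Y_{t+j}|).\label{eq.P2}
\end{align}
For $d>m$, (\ref{eq.P1}) follows from $|Y_t^*|\le(2m+1)|Y_t|$. For $d\le m$, its left side vanishes unless both times are free. If $s$ is free, the greatest time in $[s-m,s+m]$ is not a peak, so there is an $s'$ with $m<|s'-s|\le3m$ and $|Y_{s'}|\ge|Y_s|$. Taking $s$ to be the greater of $t$ and $t+d$ in our order gives $|Y_tY_{t+d}|\le|Y_sY_{s'}|$, as required.

For (\ref{eq.P2}), suppose that $|Y_t|>4m|Y_{t+j}|$ whenever $0<|j|\le2m$. Then $t$ is a peak and $|Y_t^*|\ge|Y_t|/2$. In the opposite case, the last term of (\ref{eq.P2}) is at least $|Y_t|$.

Now let $X$ be $m$-dependent. Take $Y=X^*$, and take $W=Y^*$, using $7m$ in place of $m$ in the second step. Adding the two telescoping terms gives the decomposition. By (\ref{eq.P1}) applied to $X$, for fixed $j\ne0$,
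$$
\ee\min(|Y_0|,|Y_j|)\le\ee|Y_0Y_j|^{1/2}\le C\,(\ee|X_0|^{1/2})^2<\infty.
$$
Then (\ref{eq.P2}) applied to $Y$ gives $\sum_{t\le n}|Y_t|\le2\sum_{t\le n}|W_t|+O_p(n)$.

Finally, fix $d'>7m$. Within a residue class modulo $d'$, the $Y_t$ are i.i.d. If the class has $r$ members in $[n]$, then, given their order statistics, the sum of the absolute products of consecutive members has mean at most $(\sum|Y_t|)^2/r$, where this last sum is over the class. By Markov's inequality,
$$
\sum_{t\le n-d'}|Y_tY_{t+d'}|=O_p\Big(n^{-1}\Big(\sum_{t\le n}|Y_t|\Big)^2\Big).
$$
By (\ref{eq.P1}) applied to $Y$, the left side of (\ref{eq.decl}) is bounded by a constant times finitely many such sums, plus $O_p(1)$. This proves the lemma. \qed

\section{Reduction to sums of uniform variables}

We use repeatedly the following fact. If $0<p<1$ and $Y_1,\dots,Y_k$ share a fixed law with finite $p$th moment, then, whatever their dependence,
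\begin{equation}\label{eq.mz}
\sum_{i\le k}|Y_i|=o_p(k^{1/p}).
\end{equation}
Indeed, the sum exceeds $\rho k^{1/p}$ with probability at most $k\,\ee\min\{1,|Y_1|/(\rho k^{1/p})\}$, which tends to zero by dominated convergence.

Put $\delta=(\log n)^{-1/2}$. The next lemma needs no moments.

\begin{lem}\label{lem.neg}
Let $W$ be stationary and $m$-dependent, and let $N=n+\sum_{t\le n}W_t^2$. There are constants $\mu_n$ such that $\tW_t=W_t-\mu_n$ satisfies the following, uniformly over deterministic $d$, $J$ and $E$.

\noindent(a) $\sum_td_t\tW_t=o_p(\sqrt N)$ if $d\in\rr^n$ and $\|d\|^2\le\delta n$.

\noindent(b) $\sum_{t\in J}\tW_t^2=o_p(N)$ if $J\subset[n]$ and $|J|\le\delta n$.

\noindent(c) $\sum_{(s,t)\in E}\tW_s\tW_t=o_p(N)$ if $E\subset[n]^2$, $|E|\le\delta n^2$, and $|s-t|>m$ on $E$.

\noindent Moreover, $\mu_n\to\ee W_1$ if $\ee W_1^2<\infty$, and $n\mu_n^2=o_p(N)$ otherwise.
\end{lem}

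\begin{proof}
Let $\lambda_n=\delta^{-1/3}$, and choose $x_n\ge0$ with
$$
\pp(|W_1|>x_n)\le\lambda_n/n\le\pp(|W_1|\ge x_n).
$$
Let $W_t'$ be $W_t$ clipped to $[-x_n,x_n]$, and put $\mu_n=\ee W_1'$ and $v=\ee(W_1')^2$. Since $v\ge\lambda_nx_n^2/n$, the variance of $\sum_t(W_t')^2$ is at most $(2m+1)nx_n^2v\le(2m+1)(nv)^2/\lambda_n$. Thus $nv\le2N$ with probability tending to $1$.

Write $\tW_t=Z_t+W_t''$, where $Z_t=W_t'-\mu_n$. The sequence $W''$ is supported on $\mathcal E=\{t:|W_t|>x_n\}$, and $\|W''\|^2\le N$.

For (a), we have $\ee(\sum d_tZ_t)^2\le(2m+1)\delta nv$. Also $(\sum d_tW_t'')^2\le N\sum_{t\in\mathcal E}d_t^2$, and the last sum has mean at most $\lambda_n\delta\to0$.

For (b), we have $\ee\sum_JZ_t^2\le\delta nv$ and $\pp(J\cap\mathcal E\ne\emptyset)\le\lambda_n\delta$.

For (c), let $(s,t),(s',t')\in E$. The expectation $\ee Z_sZ_tZ_{s'}Z_{t'}$ vanishes unless both $s'$ and $t'$ are within $m$ of $\{s,t\}$, and it is at most $v^2$ in absolute value by the Cauchy--Schwarz inequality. So $\sum_EZ_sZ_t$ has second moment $O(\delta n^2v^2)$. The sum $\sum_EW_s''W_t''$ is nonzero with probability at most $\delta\lambda_n^2\to0$. For the mixed terms,
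$$
\Big(\sum_EW_s''Z_t\Big)^2\le N\sum_{s\in\mathcal E}\Big(\sum_{t:(s,t)\in E}Z_t\Big)^2.
$$
The inner sum is independent of $W_s$, so the sum over $s$ has mean $O(\lambda_n\delta nv)$. The other mixed term is treated in the same way.

If $\ee W_1^2<\infty$, then $\mu_n\to\ee W_1$ by dominated convergence. Otherwise $v\to\infty$, and the bound $|\mu_n|\le C+\{v\,\pp(|W_1|>C)\}^{1/2}$, valid for all $C>0$, gives $\mu_n^2=o(v)$.
\end{proof}

Let $D_0=\sum_{|s-t|\le m}\tW_s\tW_t$, with indices in $[n]$. Then
\begin{equation}\label{eq.VW}
V(W)=D_0+o_p(N).
\end{equation}
To see this, write $[x,y]=\sum_{|s-t|\le b}x_sy_t$, so that
\begin{equation}\label{eq.center}
V(x)=[x,x]-2\bar x\,[x,1]+\bar x^2[1,1],
\end{equation}
and take $x=\tW$. Part (c) gives $[\tW,\tW]=D_0+o_p(N)$. Let $r_t=\#\{s\in[n]:|s-t|\le b\}$. The other two terms are $o_p(N)$ by part (a), used with $d_t=\sqrt{(2b+1)/n}$ and with $d_t=r_t/\sqrt{n(2b+1)}$.

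Call a family $\mathcal I$ of disjoint intervals in $[n]$ \emph{admissible} if each has length at most $\delta n$ and, for all but $\delta n$ times $t\in[n]$, some member contains $[t-m,t+m]$. If $|s-t|\le m$ and no member contains both times, then both are exceptional. So parts (b) and (c) give, for admissible families,
\begin{equation}\label{eq.blocks}
\sum_{I\in\mathcal I}\Big(\sum_{t\in I}\tW_t\Big)^2=D_0+o_p(N).
\end{equation}

For the rest of this section and the next, let $X\in\cP_p$ with $p\ge2/3$. Take $(W,G)$ from Lemma \ref{lem.decl}, and let $m\ge1$ be such that this pair is $m$-dependent. Put $H_t=W_t+G_t$ and
$$
R=2\sum_{i=1}^{n-b-1}\big(H_iG_{i+b}-G_iH_{i+b+1}\big).
$$
For $b>m$, each product in $R$ has independent factors, and so has a fixed law with finite $p$th moment.

Let $K=\lceil\log n\rceil$. For $k\in[K]$, let $I_k$ be the $k$th consecutive interval of length $\lfloor n/K\rfloor$, with its last $m$ points removed. This family is admissible, and the restrictions of $(W,G)$ to its members are i.i.d. Put
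$$
B_k=\sum_{t\in I_k}\tW_t,\qquad D=\sum_kB_k^2,\qquad S=D^{-1/2}\sum_kU_kB_k,
$$
with $S=U_1$ if $D=0$. Given the data, $S$ has the law of some $S_a$.

\begin{lem}\label{lem.red}
Suppose that $D'\ge0$, $D'=D+o_p(N)$ and $R'=R+o_p(N)$, and that $(X,D',R')$ is independent of $(U_k)$. Then, for $0<t'<t$,
$$
\limsup_n\pp(T_n\ge t)\le\limsup_n\pp\Big(D'>0,\ S>t'\sqrt{(1+R'/D')_+}\Big).
$$
\end{lem}

\begin{proof}
\emph{The scale.} We first show that
\begin{equation}\label{eq.scale}
N=O_p(n+D).
\end{equation}
This is clear if $\ee W_1^2<\infty$. Otherwise $n=o_p(N)$. For every $C$, we have $\sum|W_t|\le Cn+(N\,\#\{t\in[n]:|W_t|>C\})^{1/2}$, so $\sum|W_t|=o_p(\sqrt{nN})$. Now (\ref{eq.decl}) and $n\mu_n^2=o_p(N)$ give $D_0=N+o_p(N)$, and (\ref{eq.blocks}) proves (\ref{eq.scale}). It follows that also $N=O_p(n+D')$.

\emph{The numerator.} Write $\Delta G_t=G_t-G_{t-1}$. By (\ref{eq.mz}) with exponent $2/3$,
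$$
A(\Delta G)=c_nG_n-c_1G_0-\frac{\sqrt{12}}n\sum_{t=1}^{n-1}G_t=o_p(\sqrt n).
$$
Let $U_{(1)}<\dots<U_{(K)}$ be the order statistics of $U_1,\dots,U_K$. Put $d_t=c_t-U_{(k)}$ on $I_k$, and $d_t=c_t$ elsewhere. This vector is independent of the data, and $\|d\|^2=O_p(n/K)=o_p(\delta n)$. Since $\sum c_t=0$, Lemma \ref{lem.neg}(a) gives
\begin{equation}\label{eq.num}
A(X)=A^*+o_p(\sqrt N),\qquad A^*=\sum_kU_{(k)}B_k.
\end{equation}

\emph{The denominator.} Telescoping the inner sum gives
$$
[X,X]-[W,W]=\sum_{s=1}^n(2H_s-G_s-G_{s-1})\big(G_{(s+b)\wedge n}-G_{(s-b-1)\vee0}\big).
$$
The terms in which an index is cut off at $0$ or $n$ total $O_p(b^{3/2})$, by (\ref{eq.mz}). Among the others, those coming from $G_s+G_{s-1}$ cancel, apart from boundedly many. So the display equals $R+O_p(b^{3/2})=R+o_p(n)$.

Similarly, $[\Delta G,1]=O_p(b^{3/2})$. We also have
$$
\bar X-\bar W=O_p(1/n),\quad|\bar W|\le\sqrt{N/n},\quad|[W,1]|\le(2b+1)\sqrt{nN},
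$$
and $[1,1]\le(2b+1)n$. Hence the last two terms of (\ref{eq.center}) change by $o_p(N)$ when $W$ is replaced by $X$.

Let $R^\circ$ be the part of $R$ consisting of products whose two indices lie in the same $I_k$. Only $O(Kb)$ products are omitted, so $R-R^\circ=o_p(n)$ by (\ref{eq.mz}). Together with (\ref{eq.VW}) and (\ref{eq.blocks}), this gives
\begin{equation}\label{eq.den}
V(X)=D+R^\circ+o_p(N).
\end{equation}

\emph{Conclusion.} Fix $0<\rho\le(t-t')\sqrt\epsilon/2$. By (\ref{eq.scale})--(\ref{eq.den}), outside an event of vanishing probability, $T_n\ge t$ implies
$$
A^*>t\sqrt{(D+R^\circ)\vee\epsilon n}-\rho(\sqrt n+\sqrt D).
$$
Both $D$ and $R^\circ$ are symmetric functions of the $K$ i.i.d.\ blocks. Thus $(A^*,D,R^\circ)$ has the same law as $(\sqrt D\,S,D,R^\circ)$, and we may substitute $\sqrt D\,S$ for $A^*$. Outside a further event of vanishing probability, the resulting inequality implies
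\begin{align*}
\sqrt{D'}\,S&>t\sqrt{(D'+R')\vee\epsilon n}-2\rho(\sqrt n+\sqrt{D'})\\
&\ge t'\sqrt{(D'+R')_+}-2\rho\sqrt{D'}.
\end{align*}
This forces $D'>0$. Divide by $\sqrt{D'}$, recall that the conditional density of $S$ is at most $1$, and let $\rho\downarrow0$.
\end{proof}

\section{Proof of Theorem \ref{thm.tail}}

\noindent\emph{Part (i).} Here $H_1$ and $G_1$ are integrable, and each of the two sums in $R/2$ equals $n\,\ee H_1\,\ee G_1+o_p(n)$. For bounded $H$ and $G$, this holds because the variance is $O(nb)$. The general case follows by truncation in $L^1$, since the factors in each product are independent. We may therefore take $D'=D$ and $R'=0$ in Lemma \ref{lem.red}, obtaining
$$
\limsup_n\pp(T_n\ge t)\le\limsup_n\pp\Big(\sum_{k\le K}U_kB_k>t'\sqrt D\Big).
$$

Extend $(B_k)$ to an infinite i.i.d.\ sequence, and let $K'$ be an independent Poisson variable of mean $K$. Given $K'$, exchangeability shows that the indices between $K$ and $K'$ carry an expected share of at most $|K-K'|/(K\vee K')$ of $\sum_{k\le K\vee K'}B_k^2$, with $0/0=0$. So replacing $K$ by $K'$ changes the self-normalized sum by $o_p(1)$. The nonzero values among $B_1,\dots,B_{K'}$ form a Poisson process of finite intensity. By continuity of $\Psi$, the right side above is at most $\Psi(t')$. Let $t'\uparrow t$.

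\medskip\noindent\emph{Part (ii).} Take $D'=D$ and $R'=R$, and use $\pp(S>0)=1/2$.

\medskip\noindent\emph{Part (iii).} Let $M=\lfloor n/(2b+1)\rfloor$, $\ell=b-m$ and $t_k=(k-1)(2b+1)$. For $k\in[M]$, let $o_k$ and $e_k$ be the restrictions of $(W,G)$ to $t_k+[\ell]$ and $t_k+b+[\ell]$. These $2M$ cells are i.i.d., and their intervals form an admissible family for large $n$. Let $D'$ be the sum of the squared cell sums of $\tW$. Then $D'=D+o_p(N)$ by (\ref{eq.blocks}).

For two cells $o$ and $e$, with coordinates indexed by $[\ell]$, define
$$
f(o,e)=\sum_{j=1}^{\ell}H_j^oG_j^e-\sum_{j=1}^{\ell-1}G_j^oH_{j+1}^e.
$$
The cell $e_k$ starts $b$ steps after $o_k$, so the products in $R/2$ that join these cells sum to $f(o_k,e_k)$. The cell $o_{k+1}$ starts $b+1$ steps after $e_k$, so the products that join these cells sum to
$$
\sum_{j=2}^\ell H_j^{e_k}G_{j-1}^{o_{k+1}}-\sum_{j=1}^\ell G_j^{e_k}H_j^{o_{k+1}}=-f(o_{k+1},e_k).
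$$
There remain $O(n/b+b)=O(n^p)$ products. By (\ref{eq.mz}),
\begin{equation}\label{eq.cells}
R/2=\sum_{k\le M}f(o_k,e_k)-\sum_{k<M}f(o_{k+1},e_k)+o_p(n).
\end{equation}

For a permutation $\pi$ of $[M]$, put $F(\pi)=\sum_kf(o_{\pi(k)},e_k)$. Independently of everything else, draw the cycle lengths of a uniform permutation. Let $\gamma$ have these cycle lengths, with each cycle an interval traversed in increasing order. Then $\gamma(k)=k+1$ except at one point per cycle, and the expected number of cycles is at most $1+\log M$. Replacing the second sum in (\ref{eq.cells}) by $F(\gamma)$ thus changes $O_p(b\log n)$ products. By (\ref{eq.mz}), applied conditionally on $\gamma$,
$$
R':=2\{F(\mathrm{id})-F(\gamma)\}=R+o_p(n).
$$

Relabeling the $o$'s and the $e$'s shows that, for fixed $\pi,\pi'$, the law of $(D',F(\pi),F(\pi'))$ depends only on the cycle type of $\pi^{-1}\pi'$. Hence $(D',R')$ has the law of $(D',2F(\pi)-2F(\pi'))$ with $\pi,\pi'$ independent and uniform. Given the cells, $F(\pi)$ and $F(\pi')$ are then i.i.d.

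Put $h_0(x)=1.346\,\bar\Phi(\frac32\sqrt{x_+})$ and $h=\min(h_0,\frac12)$. By Lemma \ref{lem.red} with $t'=3/2$, and by (\ref{eq.htw}), it now suffices to prove that
\begin{equation}\label{eq.quarter}
\ee\,h(1+\zeta-\zeta')\le1/4\quad\text{for all i.i.d.\ real }\zeta,\zeta'.
\end{equation}
Let $Z=|\zeta-\zeta'|$ and $\theta=\pp(Z\le\frac12)$. The left side of (\ref{eq.quarter}) is the mean of $\frac12\{h(1-Z)+h(1+Z)\}$. On $(0,\infty)$ the function $h_0$ is convex and decreasing, with $h_0(\frac12)\le0.195$ and $h_0(\frac32)\le0.045$. So the integrand is at most $0.12$ when $Z\le\frac12$, and at most $\frac14+\frac12h_0(1+Z)$ otherwise.

By (\ref{eq.ay}), $\pp(\frac12<Z\le\frac{j+1}2)\le2j\theta$ for $j\ge1$. Since $e^{x^2/2}\bar\Phi(x)$ is decreasing, $h_0(x+\frac12)\le e^{-9/16}h_0(x)$ for $x>0$. Summation by parts gives
$$
\tfrac12\ee\big[h_0(1+Z);\,Z>\tfrac12\big]\le\theta\sum_{j\ge1}h_0(1+j/2)\le\frac{0.045\,\theta}{1-e^{-9/16}}\le0.11\,\theta.
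$$
The left side of (\ref{eq.quarter}) is therefore at most $0.12\theta+(1-\theta)/4+0.11\theta\le1/4$. \qed

\section{Verification of the examples}

Call the $k$th summand in either example \emph{level $k$}. Choose the $n_k$ recursively, so large that:
\begin{itemize}
\item $n_k\ge2^k$ and $(\log n_k)^{k^3}=n_k^{o(1)}$;
\item $n_k\sum_{l>k}l/n_l\to0$;
\item the suprema of the absolute values of the levels below $k$ sum to at most $L=(\log n_k)^{1/2}$.
\end{itemize}

The $p$th absolute moment of level $k$ is at most $n_k^{p/2-1+o(1)}$ in Example \ref{ex.one}, and $O(n_k^{\kappa p-1})$ in Example \ref{ex.two}. This gives the asserted moments. The levels are independent with unbounded variances, so $\operatorname{Var}(X_1)=\infty$.

Take $n=n_k$. With probability tending to $1$, no level above $k$ affects the sample, and the times of the nonzero level-$k$ variables that affect it are more than $4b$ from each other and from $1$ and $n$. We work on this event.

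Let $X^-$ be the sum of the levels below $k$, together with $\sigma\xi_t$ in Example \ref{ex.two}. It is independent of level $k$, has a fixed range of dependence, and has fourth moment $O(L^4)$. After centering at its mean, $[X^-,X^-]$ has mean $O(nL^2)$ and variance $O(nbL^4)$, and the other terms of (\ref{eq.center}) are $O_p(bL^2)$. Thus
\begin{equation}\label{eq.low}
A(X^-)=O_p(L\sqrt n),\qquad V(X^-)=O_p(nL^2).
\end{equation}
Let $X^\eta$ be the contribution of the $\eta_{k,t}$. It consists of separated clusters, each with sum zero. Hence $V(X^\eta)=0$, and $\langle X^\eta,y\rangle=[X^\eta,y]$ for all $y$.

\medskip\noindent\emph{Example \ref{ex.one}.} Let $X^\xi$ be the contribution of the $\xi_{k,t}$. By separation, $\langle X^\eta,X^\xi\rangle=0$. A cluster of amplitude $y$ contributes $O(y/n)$ to $A(X^\eta)$ and $O(yL)$ to $\langle X^\eta,X^-\rangle$, and the amplitudes total $O_p(n^{1/2+o(1)})$. Since $\sum_t|X_t^\xi|=O_p(\sqrt n\log n)$, we also have
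$$
\langle X^\xi,X^-\rangle=O_p(bL\sqrt n\log n),\qquad V(X^\xi)=\|X^\xi\|^2+O_p(b\log^2n).
$$
By (\ref{eq.low}) and the Poisson approximation, with $x$ a Poisson process of intensity $\nu$,
$$
\Big(\frac{A(X)}{\sqrt n\log n},\ \frac{V(X)}{n\log^2n}\Big)\overset d\to\Big(\sum_jx_jU_j,\ \|x\|^2\Big).
$$

With probability $1-O(1/k)$, there is at least one cluster, and the labels $J_{k,t}$ of the clusters are distinct. The largest amplitude $y$ is then at least $\sqrt n\log^2n$, and $X$ minus the largest cluster has norm $O_p(y/\log n)$. So $(X-\bar X)/\|X-\bar X\|$ is within $o_p(1)$ of a translate of $a$. Lemma \ref{lem.perm} and (Q) give $\hat q_n\overset p\to q_\alpha(a)$, and (\ref{eq.ex1}) follows.

\medskip\noindent\emph{Example \ref{ex.two}.} Let $J=\{u\in[n]:\eta_{k,u}\ne0\}$, whose size converges in law to a Poisson variable of mean $\lambda$. We have
$$
A(X)=A(X^-)+\sqrt{12}\,|J|\,n^{\kappa-1},\qquad V(X)=V(X^-)+2n^\kappa Z,
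$$
where $Z=\sum_{u\in J}(X^-_{u+b+1}-X^-_{u-b})$.

Suppose that $\kappa<3/2$ and $\sigma>0$. Given a nonempty $J$, the variable $Z$ is symmetric with density at most $1/\sigma$. Since $\kappa>1$, (\ref{eq.low}) shows that $Z<0$ implies $V(X)<0$, outside an event of vanishing probability.

The lower levels telescope, so $A(X)=\sigma A(\xi)+o_p(\sqrt n)$. Deleting from $A(\xi)$ the $2|J|$ Gaussian variables that occur in $Z$ changes it by $O_p(1)$. Hence $A(X)/\sqrt n$ is asymptotically $N(0,\sigma^2)$ and asymptotically independent of $\{Z<0\}$, an event whose probability tends to $\frac12(1-e^{-\lambda})$. When $V(X)<0$, we have $T_n=A(X)/\sqrt{\epsilon n}$. Now (\ref{eq.crit}) gives (\ref{eq.ex2}).

Suppose that $\kappa>3/2$ and $\sigma=0$. Since $\pp(X_t^-\ne0)\le2\lambda\sum_ln_l^{-1}$, we have $\pp(Z\ne0)\le4\lambda^2\sum_ln_l^{-1}$. On $\{J\ne\emptyset,\ Z=0\}$, (\ref{eq.low}) shows that $T_n\to\infty$ in probability. Together with (\ref{eq.crit}), this gives (\ref{eq.ex3}). \qed

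\section{Proof of Theorem \ref{thm.main}}

For (i), let $\tau^2=\sum_{j\in\mathbb Z}\operatorname{Cov}(X_0,X_j)\ge0$. The central limit theorem for finitely dependent arrays gives $A(X)/\sqrt n\overset d\to N(0,\tau^2)$. By (\ref{eq.VW}) with $W=X$ and the ergodic theorem, $V(X)/n\overset p\to\tau^2$. Thus $T_n$ has a centered Gaussian limit of variance at most $1$. Since $\max_t|X_t-\bar X|=o_p(\sqrt n)$, Lemma \ref{lem.perm} and Lindeberg's theorem give $\hat q_n\overset p\to z_{1-\alpha}$. Hence $s_p(\alpha)\le\alpha$, and i.i.d.\ data give equality.

The upper bounds in (ii) and (iii) follow from (\ref{eq.crit}), Theorem \ref{thm.tail} and the continuity of $\Psi$. For the bound $1/4$, we use $q_*(\alpha)>3/2$ from Lemma \ref{lem.q}.

For the lower bound in (ii), take any unit vector $a$, append $r$ coordinates equal to $-\sum_ja_j/r$, and renormalize. The new vector has sum zero, and by (Q) its quantile tends to $q_\alpha(a)$ as $r\to\infty$. Also, restricting $\nu$ to a bounded set changes $\Psi_\nu$ by at most the discarded mass. Taking suprema in (\ref{eq.ex1}) therefore gives $s_p(\alpha)\ge\Psi(q_*(\alpha))$. The numerical bounds follow from Lemma \ref{lem.q}, (\ref{eq.psi}) and $1.346\,\bar\Phi(3/2)<0.09$.

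For the lower bound in (iii), choose $1<\kappa<\min(3/2,1/p)$ and let $\lambda,\sigma\to\infty$ in (\ref{eq.ex2}). For (iv), choose $3/2<\kappa<1/p$ in (\ref{eq.ex3}), take $\lambda$ large, and then take the $n_k$ so large that $\lambda^2\sum_kn_k^{-1}$ is arbitrarily small. \qed

\end{document}
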